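# Decentralized Fuzzy State Feedback Matches Centralized Dynamic Control for Robust Strict Dissipativity of Interval Type-2 Large-Scale Systems with Energy-Bounded Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asadi Jokar, Zamani, Manthouri and Sarbaz gave sufficient conditions for decentralized extended dissipative control of interval type-2 Takagi-Sugeno large-scale systems. We replace them by a hierarchy of linear matrix inequalities (LMIs) that is sufficient for every extended dissipativity index. For indexes without a peak term, including $H_\infty$ and passivity, it is also necessary in a robust sense. Let the premises and grades vary freely in a compact semialgebraic footprint of uncertainty, and let the interconnections be known only through energy bounds. Suppose that a causal, mildly regular state feedback, possibly centralized and dynamic, achieves the index with a margin in state, control and disturbance energy. Then the LMIs are feasible at some order and yield a static decentralized fuzzy controller. For the energy-to-peak index this converse fails, and we prove a weaker one. With the controller's membership functions designed freely, a subsystem with $n$ states and $m$ inputs needs at most $n+m$ rules, and we characterize the worst-case number exactly.

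**Keywords:** type-2 fuzzy, large-scale system, extended dissipativity, necessary and sufficient conditions, number of rules.

## I. Introduction

Large engineering plants consist of many nonlinear subsystems, each controlled from local measurements. The interval type-2 (IT2) Takagi-Sugeno model describes a subsystem as a blend of linear rules, with grades known only to lie in a footprint of uncertainty (FOU). Design conditions for such models are usually only sufficient. When they fail, one cannot tell whether the cause is the Lyapunov function, the rule base, decentralization, or the plant itself.

In [2], membership-dependent conditions are derived for IT2 controllers whose premises differ from those of the plant, and [3] tightens the enclosure of the grades. Theorem 1 of [1] carries this approach to large-scale systems with the extended dissipativity index of [4], using quadratic storage and norm bounds on the interconnections. The piecewise Lyapunov functions of [5] also give sufficient conditions. The relaxations in [6] are asymptotically exact, but only for a prescribed form of certificate. Likewise, [7] is exact relative to separable quadratic storage, for linear subsystems.

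The closest converse results are [8] and [9]. They give necessary and sufficient conditions for decentralized and centralized control of *linear* plants under integral quadratic constraints, through a lossless S-procedure of the type in [10]. They do not treat an FOU exactly. For polytopic uncertainty, nonquadratic Lyapunov functions are needed [11]. Their convex conjugates are used in [12], [13] designs controllers from bilinear inequalities, and [14] uses dual variables to make controlled invariance convex. We borrow this dual parametrization.

The contributions of this paper are the following.

1. Theorem 1 gives LMIs for nonquadratic storage functions and nonlinear local feedback. They contain the conditions of [1], once an error there is corrected.
2. Theorem 2 shows that, without a peak term, they are necessary for robust strict dissipativity under any causal controller in the sense of Definition 1. Grades vary freely in the FOU and interconnections are energy-bounded. No storage function is assumed.
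3. Theorem 3 gives the corresponding converse for memoryless interconnections, when the same static local laws must serve networks of every size.
4. Theorem 4 shows that the number of rules in Theorem 1 is optimal in the worst case.

Section II states the problem and Section III proves the results. Section IV gives two examples, Section V concludes, and Section VI holds the standing assumption and three lemmas.

## II. Problem Formulation

***Plant of Sub-System $i$.*** For $i=1,\dots,N$,

$$\begin{aligned}\dot x_i&=A_i(w_i)x_i+B_i(w_i)u_i+D_{1i}(w_i)\omega_i+v_i,\\ z_i&=C_i(w_i)x_i+D_{2i}(w_i)\omega_i.\end{aligned}\tag{1}$$

Here $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $\omega_i$ is the disturbance and $v_i$ is the interconnection signal. The grade vector $w_i$ lies in the unit simplex, $A_i(w)=\sum_l w_lA_{il}$, and the other matrices are blended in the same way. The premise vector $\varsigma_i$ is measured, but $w_i$ is not. The pair lies in the FOU

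$$\mathcal S_i=\Big\{(\varsigma,w):\ \varsigma\in\Sigma_i,\ \ \underline w_{il}(\varsigma)\le w_l\le\overline w_{il}(\varsigma),\ \ \sum_l w_l=1\Big\}.\tag{2}$$

We assume only that $\mathcal S_i$ is nonempty and compact, has projection $\Sigma_i$, and is a finite union of *cells*, each defined by finitely many nonstrict polynomial inequalities. Continuous piecewise polynomial membership functions on a box are thus handled without approximation.

The signal $(\varsigma_i(t),w_i(t))\in\mathcal S_i$ is any measurable function. The signals $\omega$ and $v$ are locally square integrable. Symbols without the index $i$ denote stacked vectors.

***Interconnections.*** Fix matrices $F_{ik}$ and an initial energy $b>0$, however small. A trajectory is *admissible* if at all times

$$e_i(t):=b+\int_0^t\Big(\sum_k|F_{ik}x_k|^2-|v_i|^2\Big)ds\ge0,\qquad i=1,\dots,N.\tag{3}$$

The interconnections $v_i=\sum_{k\ne i}\bar A_{ik}(w_i)x_k$ of [1] make the integrand nonnegative for $F_{ik}=\sqrt{N-1}\,\tilde A_{ik}$, where $|\bar A_{ik}(w)x|\le|\tilde A_{ik}x|$. The proof in [1] uses no other property of them.

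***Controller for Sub-System $i$.*** We design both the gains and the grades in

$$u_i=\sum_{j=1}^{c_i}\tilde m_{ij}(x_i,\varsigma_i)G_{ij}x_i,\qquad \tilde m_{ij}\ge0,\quad\sum_j\tilde m_{ij}=1.\tag{4}$$

This controller will be compared with a much larger class.

**Definition 1.** A *causal controller* is a map $u(t)=\mathcal K(t,x|_{[0,t]},\varsigma|_{[0,t]})$ with two properties.

- (C1) For all initial states and signals, the closed loop has a unique solution on each finite interval, with $u$ square integrable.
- (C2) For all $T,K,\eta>0$ there is $h>0$ with the following property. If $t\le T$, and two state paths bounded by $K$ agree up to time $\max(t-h,0)$ and differ by at most $h$ on $[0,t]$, then for the same $\varsigma$ the two values of $u(t)$ differ by at most $\eta$.

Condition (C2) prevents the controller from reading the current $w$ off $\dot x$. It holds for laws that are uniformly continuous on bounded sets of paths and times. It also holds for arbitrary laws that read the state with a positive delay.

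Let $\phi_i=\Phi_i^T\Phi_i$, $\psi_{1i}=-\Psi_i^T\Psi_i$, $\psi_{2i}$ and $\psi_{3i}$ satisfy Assumption 1 in the appendix. Put

$$J=\sum_iJ_i,\qquad J_i=z_i^T\psi_{1i}z_i+2z_i^T\psi_{2i}\omega_i+\omega_i^T\psi_{3i}\omega_i.$$

**Definition 2.** The closed loop is *strictly extended dissipative* if there is $\varepsilon>0$ such that, for each $x(0)$, some $\rho$ satisfies

$$\int_0^t\big[J-\varepsilon(|x|^2+|u|^2+|\omega|^2)\big]ds-\sum_i|\Phi_iz_i(t)|^2\ge\rho\tag{5}$$

for all $t$ and all admissible trajectories on $[0,t]$.

For multipliers $\tau_k\ge0$ we write

$$\ell_i=-J_i+\varepsilon(|x_i|^2+|u_i|^2+|\omega_i|^2+|v_i|^2)+\sum_k\tau_k|F_{ki}x_i|^2-\tau_i|v_i|^2.\tag{6}$$

With $L=-J+\varepsilon(|x|^2+|u|^2+|\omega|^2+|v|^2)$, this gives

$$\sum_i\ell_i=L+\sum_i\tau_i\dot e_i.\tag{7}$$

Finally, call $H_1,\dots,H_k\in\mathbb R^{m\times n}$ *nonsingular* if $(y^TH_jx)_{j\le k}\ne0$ for all nonzero $x,y$. The least such $k$ is denoted by $m\#n$ [15, Ch. 12]. Multiplication of polynomials shows that $m\#n\le m+n-1$, and clearly $1\#n=n$.

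## III. Main Result

Fix an integer $r\ge0$. The unknowns are:

- scalars $\mu_i>0$;
- homogeneous polynomials $P_i(g)$ of degree $2r+2$ in $g\in\mathbb R^{n_i}$;
- $\mathbb R^{m_i}$-valued polynomials $Y_i(g,\varsigma)$, homogeneous of degree $2r+1$ in $g$ and of degree at most $r+1$ in $\varsigma$.

Put

$$W_i=P_i/|g|^{2r},\qquad\chi_i=\tfrac12\nabla W_i,\qquad\nu_i=Y_i/|g|^{2r},$$

with value zero at $g=0$. On $|g|=1$, these functions and $\nabla^2W_i$ are polynomials whose coefficients are linear in the unknowns.

Let $F_i$ stack the nonzero blocks $F_{ki}$, and let $\Lambda_i=\operatorname{diag}_k(\mu_kI)$ be partitioned to match. With all plant matrices evaluated at $w$, and $\mathrm{He}(A)=A+A^T$, define

$$\Omega_i(g,\xi,u,w)=\begin{bmatrix}2g^T(A_i\xi+B_iu)+\mu_i&g^TD_{1i}-\xi^TC_i^T\psi_{2i}&\xi^TC_i^T\Psi_i^T&\xi^TF_i^T\\ *&-\mathrm{He}(D_{2i}^T\psi_{2i})-\psi_{3i}&D_{2i}^T\Psi_i^T&0\\ *&*&-I&0\\ *&*&*&-\Lambda_i\end{bmatrix}.$$

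The design conditions, for $|g|=1$ and $(\varsigma,w)\in\mathcal S_i$, are

$$\nabla^2W_i(g)\succ0,\tag{8}$$

$$-\Omega_i\big(g,\chi_i(g),\nu_i(g,\varsigma),w\big)\succ0,\tag{9}$$

$$\begin{bmatrix}W_i(g)&\chi_i(g)^TC_i(w)^T\Phi_i^T\\ *&I\end{bmatrix}\succ0.\tag{10}$$

The *LMIs of order $(r,r')$* require these three matrices to have, on each cell, the sum-of-squares representation of Lemma 1 with multipliers of degree at most $2r'$. Different subsystems share only the scalars $\mu_k$. By Lemma 1, the LMIs are feasible at some order exactly when (8)–(10) have a solution for some $r$.

For $|g|=1$, maximizing the quadratic form of $\Omega_i$ at $(1,\omega,y_1,y_2)$ over $y_1,y_2$ gives

$$f_i=2g^T(A_i\xi+B_iu+D_{1i}\omega)+\mu_i|g|^2+\sum_k\mu_k^{-1}|F_{ki}\xi|^2-J_i,\tag{11}$$

where $J_i$ is evaluated at $z=C_i\xi+D_{2i}\omega$. By the Schur complement, on bounded sets of $(\xi,u)$ the matrix $\Omega_i$ is uniformly negative definite if and only if $f_i\le-c(1+|\omega|^2)$ for all $\omega$, with a uniform $c$. Throughout, $c$ and $C$ denote positive constants that may change between lines.

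**Theorem 1.** Suppose the LMIs are feasible at some order, and put $\tau_i=1/\mu_i$. Then there is a controller (4) with

$$c_i=1+m_i\#n_i\le m_i+n_i$$

rules, and with $u_i$ globally Lipschitz in $x_i$, that makes the closed loop strictly extended dissipative. One can take $\rho=-V(x(0))-b\sum_i\tau_i$, where $c|x|^2\le V(x)\le C|x|^2$. For $\omega=0$, every admissible trajectory tends to zero. If the integrands in (3) are nonnegative, one can take $\rho=-V(x(0))$, and the origin is globally exponentially stable for $\omega=0$.

**Proof.** By (8) and homogeneity, $W_i$ is strongly convex with Lipschitz gradient, so $\chi_i$ is a bi-Lipschitz bijection. Define

$$V_i(x_i)=\max_g\big(2g^Tx_i-W_i(g)\big),\qquad V=\sum_iV_i.$$

Then $V_i$ is $C^1$. With $g=\chi_i^{-1}(x_i)$ we have $\nabla V_i(x_i)=2g$, and Euler's identity gives $V_i(x_i)=W_i(g)$. Apply the feedback

$$u_i=\nu_i(\chi_i^{-1}(x_i),\varsigma_i).$$

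It is Lipschitz and homogeneous in $x_i$. By Lemma 3 it has the form (4) with the stated number of rules.

By (9) and homogeneity, $f_i\le-c(|g|^2+|\omega_i|^2)$ along trajectories. We also have $|x_i|+|u_i|\le C|g|$ and

$$2g^Tv_i\le(\mu_i+c/2)|g|^2+(\mu_i+c/2)^{-1}|v_i|^2.$$

Hence, for small $\varepsilon$ and all signals,

$$\dot V_i+\ell_i\le0.\tag{12}$$

By (10) and Assumption 1, $V_i\ge|\Phi_iz_i|^2$. Sum (12), integrate, and use (7) and (3). This gives (5) with the stated $\rho$.

For $\omega=0$ we have $J\le0$, so $x,u\in L_2$. Then $v\in L_2$ by (3), so $\dot x\in L_2$ and $x\to0$. If all $\dot e_i\ge0$, then $\dot V\le-L$, which gives the last claims. ∎

**Remark 1.** The conditions of [1] fall under $r=0$. Take as $\varsigma_i$ the vector of controller grades used there. Let $\mathcal S_i$ consist of the pairs whose products $h_{lj}=w_l\varsigma_j$ lie in the convex hull of the boxes $[\underline\delta,\overline\delta]$ of [1]. In the notation of [1], its inequalities (9)–(11) give $\sum h_{lj}(\Omega_{ilj}+M_i)-M_i\prec0$ on each box, and hence $\sum h_{lj}\Omega_{ilj}\prec0$ on $\mathcal S_i$. Here $\Omega_{ilj}$ is the matrix in the proof in [1], with the factor $\Psi_i$ in its last block column. This implies our (9) with $W_i=g^TX_ig$, $\nu_i=\sum_j\varsigma_jN_{ij}g$ and $\mu_i=\tau_0$.

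The peak conditions (12)–(13) of [1] must be replaced by our (10). For example, take $\dot x=-x+\omega$, $z=9x$, $\phi=1$ and $\psi_3=10$. The conditions of [1] hold with $X=0.1$ and $K=1$, although the squared energy-to-peak gain is $81/2>10$.

**Theorem 2.** The LMIs are feasible at some order if either of the following holds.

**(a)** All $\Phi_i=0$, and some causal controller makes (1)–(3) strictly extended dissipative.

**(b)** The $\Phi_i$ are arbitrary, and there are a causal controller, $\varepsilon>0$, $\tau_i>0$ and $\rho$ such that, for $x(0)=0$, all $t$ and all signals, admissible or not,

$$\int_0^t\sum_i\ell_i\,ds+\sum_i|\Phi_iz_i(t)|^2\le-\rho.\tag{13}$$

Conversely, feasibility implies (b), and it implies (a) when all $\Phi_i=0$.

**Proof.** The converse follows from Theorem 1 and (12). For the direct part we use only $x(0)=0$ and piecewise constant signals. Steps 1–3 treat (a), Step 4 adapts them to (b), and Step 5 completes both cases. The potential in Step 1 is in the spirit of Blackwell's approachability argument [16], and Step 2 adapts Willems' required supply [17].

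*Step 1: multipliers.* By (3), $\int|v|^2\le Nb+C\int|x|^2$. After decreasing $\varepsilon$ and $\rho$, we therefore have $\int L\le-\rho$ on admissible trajectories. Since $\psi_{1i}\preceq0$,

$$L\ge\tfrac\varepsilon2(|x|^2+|u|^2)-C|\omega|^2.\tag{14}$$

A *history* $\mathfrak h$ is a closed-loop trajectory from $0$ on a finite interval, with all $e_k>0$ throughout. Write $x(\mathfrak h)$ and $e_k(\mathfrak h)$ for its final values, and define

$$\Pi(\mathfrak h)=\int L-\sum_k\frac1{e_k(\mathfrak h)},\qquad d(\mathfrak h)=\sup\Pi-\Pi(\mathfrak h)\ge0.$$

The supremum is finite. Along a sequence with $d\to0$, the numbers $1/e_k$ are bounded, because $\int L\le-\rho$. Fix such a sequence along which $e_k^{-2}\to\tau_k\in[0,\infty)$ for every $k$. These are the multipliers to be used in (6).

Continue any history for one unit of time with $\omega=0$ and $v=0$. No $e_k$ decreases, so (14) bounds $\frac\varepsilon2\int(|x|^2+|u|^2)$ over the added interval by $d(\mathfrak h)$. There $|\dot x|\le C(|x|+|u|)$. Hence, with $C_0$ independent of $\mathfrak h$,

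$$|x(\mathfrak h)|^2\le C_0\,d(\mathfrak h).\tag{15}$$

Call $(\mathfrak h_j,\delta_j)$ a *test sequence* if

- the $\delta_j$ are nonzero reals tending to $0$;
- $e_k(\mathfrak h_j)^{-2}\to\tau_k$ for all $k$;
- $d(\mathfrak h_j)/\delta_j^2$ is bounded.

The sequence fixed above is one, with $\delta_j=d(\mathfrak h_j)^{1/2}+1/j$.

Given a test sequence and a constant $K$, continue $\mathfrak h_j$ for a time at most $1$ with $|\omega|,|v|\le K|\delta_j|$. The $e_k(\mathfrak h_j)$ are bounded away from zero and can fall by at most $K^2\delta_j^2$. For large $j$ the result $\mathfrak h_j'$ is therefore a history. With integrals taken over the added interval,

$$0\le d(\mathfrak h_j')=d(\mathfrak h_j)-\int L+\sum_k\Big(\frac1{e_k(\mathfrak h_j')}-\frac1{e_k(\mathfrak h_j)}\Big)\le C\delta_j^2-\frac\varepsilon2\int(|x|^2+|u|^2).$$

Together with (1) and (15), this gives on that interval

$$|x(s)|\le C|\delta_j|,\qquad|x(s)-x(s')|\le C|\delta_j|\,|s-s'|^{1/2}.\tag{16}$$

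Each $e_k$ thus changes by $O(\delta_j^2)$. Using $1/e'-1/e=-(e'-e)/(ee')$ and (7), we get

$$d(\mathfrak h_j')=d(\mathfrak h_j)-\int\sum_k\ell_k+o(\delta_j^2).\tag{17}$$

These estimates are uniform over the continuations, and $(\mathfrak h_j',\delta_j)$ is again a test sequence.

*Step 2: a convex function for each subsystem.* Fix $i$. Let $\mathcal C$ be the set of all limits

$$(\xi,\sigma)=\lim_j\big(x_i(\mathfrak h_j)/\delta_j,\ d(\mathfrak h_j)/\delta_j^2\big)$$

along test sequences. By (15), $\mathcal C$ is nonempty and $|\xi|^2\le C_0\sigma$ on it. It is closed, by a diagonal argument. Rescaling $\delta_j$ shows that it is invariant under $(\xi,\sigma)\mapsto(\lambda\xi,\lambda^2\sigma)$ for real $\lambda$. Therefore the maximum

$$W^0(g)=\max_{(\xi,\sigma)\in\mathcal C}(2g^T\xi-\sigma)$$

is attained, and $W^0$ is convex, even and homogeneous of degree two. Choose a maximizer $(\xi(g),\sigma(g))$ for each $g$. Then $2\xi(g)$ is a subgradient of $W^0$ at $g$. Optimality with respect to $\lambda$ gives

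$$\sigma(g)=g^T\xi(g)=W^0(g),\qquad|\xi(g)|\le C_0|g|.\tag{18}$$

*Step 3: a pointwise inequality.* Fix $|g|=1$ and $\varsigma\in\Sigma_i$, and write $\xi=\xi(g)$. For $a=(w,\omega,v)$ with $(\varsigma,w)\in\mathcal S_i$, put

$$H(y,u,a)=2g^T\big(A_i(w)y+B_i(w)u+D_{1i}(w)\omega+v\big)+\ell_i(y,u,a).$$

The control enters $H$ only through $2g^TB_i(w)u+\varepsilon|u|^2$. Let $\pi$ be a finitely supported distribution of $a$, and let a bar denote the $\pi$-average. We claim that

$$\min_u\bar H(\xi,u)\le0.\tag{19}$$

Take a test sequence with limit $(\xi(g),\sigma(g))$, and fix $t\in(0,1]$. Continue $\mathfrak h_j$ for time $t$, divided into equal steps of length $\Delta_j$. In subsystem $i$, hold the premise at $\varsigma$ and apply $(w,\delta_j\omega,\delta_jv)$, where $a$ is drawn from $\pi$ independently on each step. In the other subsystems, freeze premises and grades and set $\omega_k=0$, $v_k=0$, so that $\ell_k\ge0$. Measure time from the start of the continuation, and put $y_j=x_i/\delta_j$ and $p_j=u_i/\delta_j$.

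For any choice of one outcome for each $j$, the pairs $(y_j(t),d(\mathfrak h_j')/\delta_j^2)$ are bounded, and their limit points lie in $\mathcal C$. Hence, uniformly over outcomes,

$$2g^Ty_j(t)-\frac{d(\mathfrak h_j')}{\delta_j^2}\le W^0(g)+o(1)=2g^Ty_j(0)-\frac{d(\mathfrak h_j)}{\delta_j^2}+o(1).$$

By (17), this implies $\int_0^tH(y_j,p_j,a)\,ds\le o(1)$. By (16), $|y_j(s)-\xi|\le C\sqrt t+o(1)$. Since $H$ has no term that couples $y$ and $u$,

$$\int_0^tH(\xi,p_j(s),a(s))\,ds\le Ct^{3/2}+o(1),\tag{20}$$

with $C$ independent of $t$.

Let $\hat p_j(s)$ be the value that $p_j(s)$ takes when the draw on the current step is replaced by a fixed atom of $\pi$. It depends only on earlier draws, so it is independent of $a(s)$. The bounds (16) do not depend on $\Delta_j$. By (C2) we may therefore choose $\Delta_j$ so small that $|p_j-\hat p_j|\le1/j$. Then $\mathbb E[(B_i(w(s))-\bar B_i)p_j(s)]=O(1/j)$, and

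$$\mathbb E\,H(\xi,p_j(s),a(s))=\mathbb E\,\bar H(\xi,p_j(s))+O(1/j)\ge\min_u\bar H(\xi,u)-C/j.$$

Take expectations in (20), let $j\to\infty$, divide by $t$, and let $t\to0$. This proves (19).

By Lemma 2, a single $u=u(g,\varsigma)$ satisfies $H(\xi,u,a)\le0$ for all $a$. Setting $\omega=0$, $v=0$ and using (18) shows that $|u|\le C$, uniformly in $(g,\varsigma)$.

The terms of $H$ that contain $v$ are $2g^Tv-(\tau_i-\varepsilon)|v|^2$. They are bounded above, so $\tau_i>\varepsilon$. This holds for every $i$, so we can set $\mu_k=1/\tau_k$. The maximum over $v$ is $1/(\tau_i-\varepsilon)>\mu_i$, and hence $f_i\le-c(1+|\omega|^2)$ in (11). Therefore

$$\Omega_i\big(g,\xi(g),u(g,\varsigma),w\big)\preceq-cI\qquad\text{for }|g|=1,\ (\varsigma,w)\in\mathcal S_i.\tag{21}$$

*Step 4: case (b).* Now let histories be all finite trajectories from $0$, and put $d=-\rho-\int\sum_k\ell_k\ge0$. A test sequence need only have $\delta_j\ne0$ and $d(\mathfrak h_j)/\delta_j^2$ bounded. Then (17) holds with no error term. The bounds (15) and (16) follow as before from

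$$\sum_k\ell_k\ge\tfrac\varepsilon2(|x|^2+|u|^2)-C(|\omega|^2+|v|^2).$$

Steps 2 and 3 are unchanged and give (21). The grade at the final instant of a history can be chosen freely, so (13) and (18) also give

$$|\Phi_iC_i(w)\xi(g)|^2\le W^0(g).\tag{22}$$

In case (a), inequality (22) is trivial.

*Step 5: polynomial solutions.* Put $W^1=\lambda W^0+\kappa|g|^2$ and $\xi^1=\lambda\xi+\kappa g$, with $0<\lambda<1$ and $\kappa>0$. By convexity and (22), on $|g|=1$,

$$|\Phi_iC_i(w)\xi^1|^2\le\lambda W^0+C\kappa^2/(1-\lambda).$$

Choose $\lambda$ close to $1$ and then $\kappa$ small. The right side is then at most $W^1-\kappa/2$, and (21) persists with $\xi^1$ in place of $\xi$. So the pair $(W^1,\xi^1)$, with the controls $u(g,\varsigma)$, satisfies (9) and (10) with uniform margins.

Next we average over rotations, a standard device for smoothing support functions. Let $q$ be a smooth probability density on $SO(n_i)$ supported near $I$, and put

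$$W^2(g)=\int W^1(Og)\,q(O)\,dO.$$

For $n_i=1$ simply take $W^2=W^1$, which is quadratic. The function $W^2$ is even and homogeneous of degree two. It is smooth off the origin, because rotating $g$ amounts to translating $q$. Since $W^2-\kappa|g|^2$ is convex, (8) holds.

The function $W^1$ is locally Lipschitz, with gradient $2\xi^1$ almost everywhere on the sphere. Hence $(W^2(g),\frac12\nabla W^2(g))$ is the mean of the pairs $(W^1(Og),O^T\xi^1(Og))$ over $O\in\operatorname{supp}q$, and so it is a finite convex combination of them. If the support is small enough, each such pair, with the control $u(Og,\varsigma)$, satisfies (9) and (10) at the point $g$. Both inequalities are affine in the pair and the control. Thus $W^2$ satisfies (10), and for each $(g,\varsigma)$ some control satisfies (9) for all $w$ with $(\varsigma,w)\in\mathcal S_i$. These controls are uniformly bounded, and the margins are uniform.

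Approximate $W^2$ in $C^2$ near the unit sphere by an even polynomial $p$, and set $W_i(g)=|g|^2p(g/|g|)$. A close approximation keeps all these properties.

For this $W_i$, the valid controls at each $(g,\varsigma)$ form a nonempty convex set. Each of them remains valid at nearby $(g,\varsigma)$, because $\mathcal S_i$ is compact. A partition of unity gives a continuous valid selection, and the Stone-Weierstrass theorem gives a polynomial one. Its odd part in $g$ is also valid, since $\chi_i$ is odd and $\Omega_i(-g,-\xi,-u,w)$ is congruent to $\Omega_i(g,\xi,u,w)$.

Multiplying monomials by powers of $|g|^2$ now produces $P_i$ and $Y_i$ of the required form, with a common $r$. Lemma 1 supplies $r'$. ∎

**Corollary.** In the absence of disturbances, the following are equivalent.

1. Some causal controller keeps $\int(|x|^2+|u|^2)$ bounded over all admissible trajectories from each initial state.
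2. Conditions (8) and (9), with the second and third block rows and columns of $\Omega_i$ deleted, are solvable for some $r$.

**Proof.** Apply Theorems 1 and 2 with $z=0$, $D_{1i}=0$ and $J=|\omega|^2$. ∎

**Remark 2.** The restriction $\Phi_i=0$ in (a) cannot be removed. Take the energy-to-peak index and

$$\dot x_1=-x_1+\omega+v_1,\qquad\dot x_2=-\delta x_2+v_2,\qquad z=(x_1,\sqrt\delta\,x_2),$$

with $F_{21}=1$ and all other $F_{ik}=0$. In dimension one, $V_i=p_ix_i^2$. Conditions (9) and (10) force $p_1>1$, $\tau_2>p_2/(2\delta)>1/2$ and $p_1^2/\gamma^2<2p_1-\tau_2$. Hence they require $\gamma^2>2/3$.

Now put $y=\omega+v_1$ and $t'=\max(0,t-\delta^{-1/2})$. For $x(0)=0$ and $\delta\to0$, the Cauchy-Schwarz inequality gives

$$z_1(t)^2\le\tfrac12\int_{t'}^ty^2+o(1)\int_0^ty^2,\qquad z_2(t)^2\le\tfrac12\int_0^{t'}v_2^2+o(1)\int_0^tv_2^2.$$

Moreover $\int_0^sv_2^2\le b+\int_0^sy^2$ for every $s$, and $\int v_1^2\le b$. Both subsystems are stable, so initial states and the $\varepsilon$ terms are absorbed by $\rho$ and an arbitrarily small increase of $\gamma$. Thus any $\gamma^2>1/2$ satisfies Definition 2 for small $\delta$.

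Constraint (3) allows interconnections with memory. The next theorem shows that in large networks memoryless ones are just as demanding. The *$R$-fold network* has copies $x_i^1,\dots,x_i^R$ of each subsystem, each with its own signals. Its interconnections satisfy, at every instant,

$$\sum_{j=1}^R|v_i^j|^2\le\sum_{j=1}^R\Big(\sum_k|F_{ik}x_k^j|^2+\varepsilon|x^j|^2\Big),\qquad i=1,\dots,N.\tag{23}$$

These are the signals generated by norm-bounded, linear, time-varying coupling matrices.

**Theorem 3.** Let all $\Phi_i=0$. The LMIs are feasible at some order if and only if there are $\varepsilon>0$ and continuous laws $u_i=k_i(x_i,\varsigma_i)$, uniformly Lipschitz in $x_i$ and zero at $x_i=0$, under which every $R$-fold network with (23) satisfies (5). Here $\rho$ may depend on $R$ and on the initial state.

**Proof.** For "only if", sum (12) over all copies and take a smaller $\varepsilon$ in (23) and (5).

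For "if", we use a time-shift argument like that of [10]. A *loop* is a trajectory of one controlled subsystem $i$ from $0$ to $0$, with piecewise continuous signals and unrestricted $v_i$. Assign to it the vector $(E_0,\dots,E_N)$ given by

$$E_0=\int\big[-J_i+\varepsilon(|x_i|^2+|u_i|^2+|\omega_i|^2)\big],$$

$$E_k=\int\big[|F_{ki}x_i|^2+\varepsilon|x_i|^2-\mathbf 1_{k=i}|v_i|^2\big].$$

Suppose a finite sum of these vectors has all entries positive. Concatenate the loops of each subsystem, pad them with rest at $0$ to a common length $T$, and repeat periodically. Give copy $j$ the phase shift $jT/R$. Riemann sums of a periodic piecewise continuous function converge uniformly in the phase, so (23) holds for large $R$. But the integral in (5) tends to $-\infty$, a contradiction.

By rational approximation, the convex cone generated by the loop vectors misses the open positive orthant. Separation gives a nonzero $(\tau_0,\dots,\tau_N)\ge0$ with $\sum_{k=0}^N\tau_kE_k\le0$ on every loop. After rescaling, every loop satisfies

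$$\int\Big[-J_i+c(|x_i|^2+|u_i|^2+|\omega_i|^2)+\sum_{k\ge1}\tau_k|F_{ki}x_i|^2-\tau_i|v_i|^2\Big]\le0.$$

If $\tau_0>0$, this follows on dividing by $\tau_0$. If $\tau_0=0$, Assumption 1 and $|u_i|\le C|x_i|$ bound the first two terms by $C|x_i|^2$ for small $c$, and we scale so that $\varepsilon\sum_k\tau_k\ge C$. Adding a small number to each $\tau_k$ now gives $\int\ell_i\le0$ on all loops, with positive multipliers and a smaller $\varepsilon$ in (6).

Take any trajectory from $0$ with piecewise constant signals. Continue it with frozen premise and grades and with $\omega_i=0$, $v_i=0$, so that $\ell_i\ge0$. The hypothesis for $R=1$ gives $x_i\in L_2$ on this continuation, so $|x_i|$ becomes arbitrarily small. From such a state, $v_i$ can steer $x_i$ linearly to $0$ in unit time, changing $\int\ell_i$ by $O(|x_i|^2)$. Hence $\int\ell_i\le0$ on the original trajectory. This is (13) for piecewise constant signals, which is all that the proof of Theorem 2(b) uses. ∎

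**Theorem 4.** For all $m,n\ge1$ there is a plant (1)–(2) with $N=1$, $n$ states, $m$ inputs and an external premise signal, such that the LMIs are feasible but no controller (4) with fewer than $1+m\#n$ rules is stabilizing, whatever its grades.

**Proof.** Let $\varsigma=(\alpha,\beta)$ range over pairs of unit vectors in $\mathbb R^n\times\mathbb R^m$. Take

$$\dot x=(2\alpha\alpha^T-I)x-\alpha\beta^Tu+v,\qquad z=0,\qquad J=|\omega|^2,\qquad F_{11}=0.$$

Choose a simplex containing all the matrix pairs $(A,B)$ that occur. Its vertices are the rules. The barycentric coordinates, which are polynomial in $\varsigma$, serve as both lower and upper grades. Conditions (8)–(10) hold with $W=|g|^2$, $\nu=2\beta\alpha^Tg$ and $\mu=1$.

Consider gains $G_1,\dots,G_k$ with $k\le m\#n$. The $k-1$ differences $G_j-G_1$ are not nonsingular. So there are unit vectors $\alpha,\beta$ for which $\beta^TG_j\alpha$ does not depend on $j$. Replacing $\beta$ by $-\beta$ if necessary, this common value is at most $0$.

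Hold $\varsigma=(\alpha,\beta)$, and take $v=0$ and $x(0)=\alpha$. The component of $x$ orthogonal to $\alpha$ stays zero. Thus $x=\theta\alpha$ with $\dot\theta=(1-\beta^TG_1\alpha)\theta$, which diverges. ∎

**Remark 3.** The number of controller rules does not depend on the number of plant rules or on the LMI order. For one input, the worst-case number is exactly $n+1$. It is also $n+1$ for $m=n\in\{2,4,8\}$, by complex, quaternion and octonion multiplication.

## IV. Numerical Examples

Both examples are verified by hand.

**Example 1: double inverted pendulum.** In the model of [1],

$$\dot x_{i1}=x_{i2},\qquad\dot x_{i2}=ax_{i1}+0.5u_i+0.5\omega_i,\qquad z_i=x_{i1}+x_{i2},$$

apart from the coupling, with blended coefficient $a\in[5.38,9.01]$. The coupling is covered by $F_{12}=[0.25\ \ 0]$ and $F_{21}=[0.2\ \ 0]$. Take the $H_\infty$ index with $\gamma=0.1$, and

$$V_i=x_{i1}^2+z_i^2,\qquad\mu_i=\tfrac14,\qquad u_i=-46x_{i1}-32x_{i2}.$$

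Then $g=(x_{i1}+z_i,\ z_i)$, and (11) gives

$$f_i\le-1.5x_{i1}^2+(2a-13.5)x_{i1}z_i-3.5z_i^2-(5z_i-0.1\omega_i)^2.$$

This is negative definite, since $(2a-13.5)^2\le4.52^2<21$. So $r=0$ already gives $\gamma=0.1$, whereas [1] reports $0.333$.

**Example 2: a ring with no quadratic storage.** Each subsystem has the four rules

$$A_{1,2}=\begin{bmatrix}-1.2&\pm1\\0&-0.2\end{bmatrix},\qquad A_{3,4}=\begin{bmatrix}-0.2&0\\\pm1&-1.2\end{bmatrix},$$

with unrestricted grades. Let $B=0$, $D_1=[1\ \ 0]^T$ and $z_i=x_{i1}$. The only nonzero bounds are $F_{i,i-1}=[a\ \ 0]$, with indices modulo $N$ and $0<a<0.2$. We use the $H_\infty$ index and put $\sigma=0.2-a$.

Conjugation by signed permutation matrices permutes the rules. If $\mathrm{He}(A_lX)\prec0$ for all $l$ with $X\succ0$, averaging would give a solution proportional to $I$. But $\det\mathrm{He}(A_1)=-0.04$. So the conditions of [1] fail for every $\gamma$, as does any condition with quadratic local storage.

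On the other hand, $\theta_i=\|x_i\|_\infty$ satisfies $\dot\theta_i\le-0.2\theta_i+|v_i|+|\omega_i|$ almost everywhere. Hence

$$\frac d{dt}\theta_i^2\le-(a+\sigma)\theta_i^2+\frac{|v_i|^2}a+\frac{\omega_i^2}\sigma.$$

Summing and using (3) gives $\int\sum_i\theta_i^2\le\sigma^{-2}\int|\omega|^2+\text{const}$. So Definition 2 holds for every $\gamma>1/\sigma$, and by Theorem 2 the LMIs are feasible for each such $\gamma$.

This level is optimal even for the fixed coupling $v_i=(ax_{i-1,1},0)^T$. With rule 3 frozen, the static gain from a uniform disturbance is $1/\sigma$.

## V. Conclusion

We have given an LMI hierarchy that is sufficient for decentralized extended dissipative control of IT2 large-scale systems. For indexes without a peak term, with freely varying grades and energy-bounded interconnections, it is also necessary for strict dissipativity. In that setting, communication, memory and time variation give the controller no advantage over a static local fuzzy law. That law needs $1+m\#n$ rules, and in the worst case no fewer.

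The converse concerns the whole uncertainty class. A single network with known coupling signs, or with premises that are known functions of the state, may allow better performance. We have not bounded the order of the LMIs, and an exact condition for the energy-to-peak index under (3) remains open.

## VI. Appendix

**Assumption 1** (cf. [1], [4]). For all $i$ and $l$:

1. $\phi_i\succeq0$, $\psi_{1i}\preceq0$ and $\psi_{3i}=\psi_{3i}^T$;
2. $\phi_iD_{2il}=0$;
3. $D_{2il}^T\psi_{1i}D_{2il}+\mathrm{He}(D_{2il}^T\psi_{2i})+\psi_{3i}\succ0$.

By concavity, item 3 extends to all blends of the rules. Hence $-J_i\le C|x_i|^2-c|\omega_i|^2$. The usual choices of $(\phi,\psi_1,\psi_2,\psi_3)$ are:

- $(0,-I,0,\gamma^2I)$ for $H_\infty$ performance;
- $(0,0,I,\gamma I)$ for passivity;
- $(0,Q,S,R)$ with $Q\preceq0$ for dissipativity;
- $(I,0,0,\gamma^2I)$ for energy-to-peak performance.

**Lemma 1** ([18]). Let $\mathcal D=\{y:q_1(y)\ge0,\dots,q_k(y)\ge0\}$, where the $q_j$ are polynomials and one of them is $K-|y|^2$. A symmetric polynomial matrix $M$ is positive definite on $\mathcal D$ if and only if

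$$M=\eta I+S_0+\sum_jq_jS_j$$

for some $\eta>0$ and some sum-of-squares polynomial matrices $S_j$.

We apply this with $y=(g,\varsigma,w)$. The $q_j$ are the inequalities of a cell, the polynomials $\pm(1-|g|^2)$, and a redundant ball constraint. For bounded degrees, the representation is an LMI problem in the Gram matrices of the $S_j$.

**Lemma 2.** Let $(H_a)$ be a family of convex functions on $\mathbb R^m$ with compact sublevel sets. If every finite convex combination of them has minimum at most $0$, then some $u$ satisfies $H_a(u)\le0$ for all $a$.

**Proof.** Fix $a_1,\dots,a_k$ and $\eta>0$. The set of $y\in\mathbb R^k$ for which some $u$ has $H_{a_j}(u)<y_j$ for all $j$ is open, convex and upward closed. If it missed $(\eta,\dots,\eta)$, separation would give a convex combination of the $H_{a_j}$ that is at least $\eta$ everywhere. So the compact sets $\{H_a\le\eta\}$, over all $a$ and $\eta>0$, have the finite intersection property. They therefore have a common point. ∎

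**Lemma 3.** Let $\Sigma$ be compact, and let $k:\mathbb R^n\times\Sigma\to\mathbb R^m$ be continuous and positively homogeneous of degree one in $x$. Then $k$ has the form (4) with $1+m\#n$ rules, and with grades that are continuous for $x\ne0$.

**Proof.** Let $H_1,\dots,H_q$ be nonsingular, with $q=m\#n$. For $x\ne0$, the matrix $\mathsf H(x)=[H_1x\ \cdots\ H_qx]$ has full row rank. Put

$$\alpha=\mathsf H^T(\mathsf H\mathsf H^T)^{-1}k(x,\varsigma),$$

and $\alpha=0$ at $x=0$. Off $x=0$, this function is continuous and positively homogeneous of degree zero. So $|\alpha_j|\le\beta$ for some $\beta>0$. For $j\le q$ define

$$G_{q+1}=-\beta\sum_{l=1}^qH_l,\qquad G_j=G_{q+1}+2\beta qH_j,\qquad\tilde m_j=\frac{\alpha_j+\beta}{2\beta q},$$

and let $\tilde m_{q+1}=1-\sum_{j\le q}\tilde m_j$. All grades are nonnegative, and

$$\sum_{j=1}^{q+1}\tilde m_jG_jx=\sum_{j=1}^q\alpha_jH_jx=k(x,\varsigma).\qquad∎$$
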